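# When Few-Shot Examples Fail to Add Up: Exact Rates for Contextualizing Keys and Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A function vector (FV) is formed by attention-weighted averaging of few-shot examples. Wang et al. (2026) found that letting examples see one another improves the FV mainly through Query–Key routing, and rarely through Values alone. We ask whether the architecture forces this asymmetry. We measure a model by its *gain*, the Lipschitz constant it needs to answer every query that an $n$-shot prompt determines. For every finite task family, depth $R$ and number of heads, the optimal gain without contextualization is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n^{1/R})$, and a combinatorial game decides which. Under bounded positional bias, contextualizing Values never changes this rate. Contextualizing Keys always makes it constant. Contextualizing the Query as well bounds the gain by a function of VC dimension, which no fixed number of uncontextualized layers and heads can do. The lower bounds allow any width and arbitrarily large attention logits.

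## 1 Introduction

In in-context learning (ICL), a language model infers a task from demonstrations. Part of this inference passes through a function vector, an aggregate of attention-head outputs that can be transferred to a new query (Hendel et al., 2023; Todd et al., 2024). Before aggregation, each example absorbs information from earlier ones. This step is called *contextualization* (Bakalova et al., 2025).

Wang et al. (2026) switched contextualization on and off separately in the Query–Key (QK) and Value (V) pathways. Among 180 configurations with ambiguous prompts, QK had a substantial effect in 146, while V alone had one in only 3. They also analyzed optimal attention for two tasks, one layer and one head. That theoretical model has no contextualization, so it does not address the asymmetry.

The asymmetry needs an explanation. A Key contributes only a scalar weight, whereas a contextualized Value could contain the complete solution of the task. Moreover, the uncontextualized ablation still lets the last token attend to the examples in every layer, so depth might make up for what was removed.

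We extend their model to any finite task family, any depth and any number of heads, and solve the corresponding $2\times2$ design. Our contributions are:

1. The uncontextualized gain has exactly three possible growth rates, and we characterize when each occurs. Contextualized Values give the same rate. (Section 3)
2. Contextualized Keys give bounded gain by attending only to examples that are informative given their predecessors. Values help when further examples follow the informative ones, and for one layer we determine by how much. (Section 4)
3. With a contextualized Query as well, the gain of one head is polynomially equivalent to a sample compression size. Families of VC dimension at most two separate the routing regimes and give a strict depth hierarchy. (Section 5)

## 2 Background and Preliminaries

### 2.1 In-Context Learning

Let $\mathcal X$ have $N<\infty$ elements. A *task family* $\mathcal T$ is a set of at least two maps $g:\mathcal X\to\{-1,1\}$. An *example* is an element of $\mathcal Z=\mathcal X\times\{-1,1\}$. A *support* is a nonempty set of examples consistent with some task, so it has at most $N$ elements.

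An $n$-shot *prompt* is a sequence $p=(z_1,\dots,z_n)$ whose set of examples $S(p)$ is a support. We assume $n\ge N$, so that every support occurs.

A support *determines* $(x,y)$ if every task consistent with it maps $x$ to $y$. Two supports, or two prompts, *conflict* if they determine opposite labels for some query. Conflicting supports exist because $|\mathcal T|\ge2$. They share no consistent task, and in particular neither contains the other.

### 2.2 Function Vectors and Their Gain

The last token reads the examples through $R$ layers of $H$ heads. Head $h$ of layer $r$ outputs

$$
o_{r,h}=\sum_{i=1}^n a_{r,h,i}\,\psi_{r,h,i},
\qquad
a_{r,h,i}=\frac{e^{\alpha_{r,h,i}}}{\sum_j e^{\alpha_{r,h,j}}}.
$$

The Values $\psi_{r,h,i}$ lie in the unit ball of a Euclidean space of any dimension. The state after layer $r$ is $u_r=(o_{s,h})_{s\le r,\,h\le H}$, with norm $\max_{s,h}\|o_{s,h}\|_2$, and $u_0=0$. The logits of layer $r$ may depend on $u_{r-1}$.

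The FV is $v(p)=u_R$, and a readout $\phi(x,v)$ applies it to a query. Using the sum of the head outputs instead would give the same rates, since heads can write to orthogonal subspaces.

A model is *exact* if $\phi(x,v(p))=y$ whenever $S(p)$ determines $(x,y)$. As in FV injection, one vector must serve all queries.

The *gain* is the least $L$ such that every logit is $L$-Lipschitz in the state and every $\phi(x,\cdot)$ is $L$-Lipschitz. For one head in one layer, this is the readout smoothness that Wang et al. regularize, with the Value norm scaled to one. An exact model has $L\ge1$, because conflicting prompts need outputs at distance $2$ from FVs at distance at most $2$.

### 2.3 Contextualized and Uncontextualized Models

| Pathway | Permitted form |
|---|---|
| Uncontextualized routing | $\alpha_{r,h}(u_{r-1},z_i,i)$ |
| Contextualized Keys | $\alpha_{r,h}(u_{r-1},z_1,\dots,z_i)$ |
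| Contextualized Query and Keys | $\alpha_{r,h}(u_{r-1},p,i)$ |
| Uncontextualized Values | $\psi_{r,h}(z_i)$ |
| Contextualized Values | $\psi_{r,h}(z_1,\dots,z_i)$ |

Uncontextualized routing has *positional bias* at most $\beta\ge 0$, meaning
$$|\alpha_{r,h}(u,z,i)-\alpha_{r,h}(u,z,j)|\le\beta\quad\text{for all }u,z,i,j.$$
The model of Wang et al. has $\beta=0$. All functions are otherwise arbitrary and may depend on $n$.

We write $\Lambda_{\rm unc}$, $\Lambda_V$, $\Lambda_K$, $\Lambda_{KV}$, $\Lambda_{QK}$ and $\Lambda_{QKV}$ for the infimum gain of exact models. The subscript lists what is contextualized.

## 3 Without contextualized routing, the gain has one of three growth rates

**The ranking game.** In the game $(R,H)$, a support $S$ is hidden. In each of $R$ rounds, a deterministic player names $H$ rankings (linear orders) of $\mathcal Z$ and learns the top element of $S$ in each. The game is *winnable* if some strategy gives different transcripts on every pair of conflicting supports. The game does not involve $n$. If $(1,RH)$ is winnable, then so is $(R,H)$.

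**Theorem 3.1.** *Fix $\mathcal T$, $R$, $H$ and $\beta<\infty$. As $n\to\infty$, both $\Lambda_{\rm unc}$ and $\Lambda_V$ are*

$$
\begin{cases}
\Theta(1)&\text{if }(1,RH)\text{ is winnable},\\
\Theta(\log n)&\text{if }(R,H)\text{ is winnable and }(1,RH)\text{ is not},\\
\Theta(n^{1/R})&\text{if }(R,H)\text{ is not winnable}.
\end{cases}
$$

*For $\Lambda_{\rm unc}$, the same holds with $\beta=\infty$.*

The proof is in Appendix C. Each rate is attained by a different mechanism. In the first case, every head has a fixed list of preferred examples. In the second, earlier layers select the lists of later ones. In the third, no lists suffice, and each layer magnifies rare examples by a factor $n^{1/R}$.

Two tasks always fall in the first case: rank unambiguous examples above ambiguous ones, as in the optimum found by Wang et al. This already fails for three tasks.

**Proposition 3.2.**

1. *Let $\mathcal X=\{1,2,3\}$, and let the three tasks be those that label exactly one input $+1$. For $R=H=1$ and $\beta=0$,*
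$$n\le\Lambda_V\le\Lambda_{\rm unc}\le\sqrt2\,n.$$
2. *For any family, $(R,H)$ is not winnable if $RH$ is less than the VC dimension.*

## 4 Which pathway removes the growth? A comparison of Keys and Values

Call $z_i$ *informative* if $i=1$ or the preceding examples do not determine it. A contextualized Key can record this property.

**Theorem 4.1.** *For every $\mathcal T$, $R$, $H$ and $n$,*
$$\Lambda_K\le\sqrt2\min(N,|\mathcal T|),\qquad \Lambda_{KV}\le\sqrt2.$$
*The first bound comes from one head whose attention tends to the uniform distribution on the informative examples.*

Keys and Values see the same prefix, but only Keys change the rate. This can be expressed in the Shapley decomposition of Wang et al. Score the four cells by $-\log\Lambda$, so that

$$
\phi_{\rm QK}=\tfrac12\log\frac{\Lambda_{\rm unc}\Lambda_V}{\Lambda_{QK}\Lambda_{QKV}},
\qquad
\phi_{\rm V}=\tfrac12\log\frac{\Lambda_{\rm unc}\Lambda_{QK}}{\Lambda_V\Lambda_{QKV}}.
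$$

Since $1\le\Lambda_{QKV}\le\Lambda_{QK}\le\Lambda_K$, the two theorems give the following.

**Corollary 4.2.** *For fixed $\mathcal T,R,H$ and $\beta<\infty$, we have $\phi_{\rm V}=O(1)$. In the three cases of Theorem 3.1, $\phi_{\rm QK}$ is respectively $O(1)$, $\log\log n+O(1)$ and $\frac1R\log n+O(1)$.*

**When Values help.** Contextualized Values can copy a discovery into later positions, provided that such positions exist. Call a prompt *$k$-settled* if its first $n-k$ examples already make up its support.

**Proposition 4.3.** *Let $R=1$ and $\beta<\infty$, and suppose $(1,H)$ is not winnable. Require exactness only on $k$-settled prompts. Uniformly in $1\le k\le n/2$, the optimal gain is $\Theta(n)$ without contextualization and $\Theta(n/k)$ with contextualized Values.*

The proofs are in Appendix D.

## 5 A contextualized Query makes the gain independent of the size of the family

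The bound on $\Lambda_K$ grows with the family. To see what the Query adds, let $\kappa$ be the least $k\ge1$ such that each support can be assigned a multiset of $k$ of its own examples, with conflicting supports receiving different multisets.

**Theorem 5.1.** *Let $\mathcal T$ have VC dimension $d$, and let $R=H=1$. For every $n$,*
$$
\sqrt{\kappa-1}\le\Lambda_{QK}\le\sqrt2\,\kappa,
\qquad
d/5<\kappa\le2^{O(d)}.
$$

The last inequality uses the proper compression theorem of Chernikov (2026). Nothing else in this paper depends on that theorem.

**Rules with nested exceptions.** For $m,D\ge2$, let $\mathcal X=[m]^D$. For each word $w$ over $[m]$ of length $0,\dots,D$, define the task
$$g_w(x)=(-1)^{\ell(x,w)},$$
where $\ell$ is the length of the longest common prefix. Such a task has a default label, an exceptional block, an exception inside that block, and so on.

**Theorem 5.2.** *This family has VC dimension at most $2$, and the following hold.*

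1. *If $m>2RH$ and $\beta<\infty$, then $\Lambda_{\rm unc}$ and $\Lambda_V$ are $\Theta(n^{1/R})$ for $R<D$ and $\Theta(\log n)$ for $R\ge D$.*
2. *If $D=2$ and $R=H=1$, then $\Lambda_K\ge\sqrt m/6$.*
3. *For all $m$, $D$ and $n$, one head gives $\Lambda_{QK}\le3\sqrt2$.*

Thus every fixed architecture with uncontextualized routing needs polynomial gain on some family that one head with contextualized routing solves with gain below $5$. The proofs are in Appendix E.

## 6 Discussion

**Relation to the empirical decomposition.** The results parallel three observations of Wang et al. Attention moves toward examples that are informative in context (Theorem 4.1). Values seldom help alone, but can add to the effect of routing (Theorem 3.1, and the gap between $\Lambda_K$ and $\Lambda_{KV}$). Information that the examples supply to the Query matters under ambiguity (Theorem 5.2).

**A testable prediction.** Wang et al. leave open when Value updates help. Proposition 4.3 suggests a variable to control: the number of examples after the last informative one. If trained models use the same mechanism, the benefit of contextualizing Values alone should shrink as the decisive example moves toward the end of the prompt.

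## 7 Conclusion

Averaging independently encoded examples is cheap exactly when a few fixed rankings resolve every conflict between prompts. Otherwise its cost grows with the number of shots, at a rate decided by the ranking game. Contextualized Values leave this rate unchanged, and contextualized Keys remove the growth.

**Limitations and future directions.** (1) The bounds are worst-case over prompts. With i.i.d. examples, the informative ones tend to arrive early, which favors Values. (2) We optimize each cell separately and score it by gain, whereas the experiments patch one trained network and score accuracy. (3) Each example occupies one position, and heads attend only to examples. (4) The computation that produces contextualized representations is free in both pathways. Charging for it is a natural next step.

## Appendix A. FAQ

1. *Why is $\beta$ finite when Values are contextualized?* With unlimited recency bias, a head can attend only to the last example, whose Value can name the task. The assumption therefore cannot be dropped. The measured bias is mild: on normal tasks, Wang et al. report normalized uncontextualized attention entropies of at least $0.978$ for `gemma-2-2b`.

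2. *May routing depend on the ICL query used to extract the FV?* Yes. An injected FV must still answer other queries, so the lower bounds apply once the extraction query is fixed. The constructions ignore it.

## Appendix B. Further Discussion of Related Work

**(1) Dilution.** Hahn (2020) and Veličković et al. (2024) show that a single token has vanishing influence when logits are bounded. Chiang and Cholak (2022) counter this by scaling logits by $\log n$, as one of our constructions does. Our lower bounds allow arbitrary logits and identify when sharpening cannot help. Fixing the inputs that heads prefer most is an idea from Hahn's hard-attention argument.

**(2) Head counts.** Yu et al. (2026) and Hsu and Xu (2026) show that one layer with too few heads forces a large or sensitive readout on particular retrieval problems. These are the closest lower bounds we know. Theorem 3.1 gives matching bounds for every finite task family at every depth, and permits contextualized Values. Yu et al. conjecture that depth times head count must reach an intrinsic dimension of the target. Proposition 3.2(2) is an analogue in our model and does not prove their conjecture.

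**(3) Depth as adaptivity.** Raj and Reddy (2026) treat layers as adaptive measurements accumulated in an FV, and show an advantage for tree-structured priors. They study linear attention under a dimension budget. We share this view of depth, but use softmax attention with unrestricted dimension.

**(4) Learning theory.** A ranking that puts the errors of a hypothesis first implements an equivalence query (Angluin, 1988). The parameter $\kappa$ is a variant of sample compression size (Littlestone and Warmuth, 1986). Appendix E uses Maurey's sampling argument (Pisier, 1981) and the counting argument of Floyd and Warmuth (1995).

## Appendix C. Proofs for Section 3

Throughout, the vectors $e_z$ are orthonormal, and unused heads have zero Values.

**Lemma C.1 (Readout).** *If conflicting prompts always have FVs at distance at least $\delta$, there is an exact $(2/\delta)$-Lipschitz readout.*

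*Proof.* Let $V_x$ be the set of FVs of prompts that determine $(x,1)$. Take $\phi(x,v)=\max\{-1,\,1-\frac2\delta\operatorname{dist}(v,V_x)\}$, with $\operatorname{dist}(v,\emptyset)=\infty$. ∎

### C.1 Upper bounds in Theorem 3.1

All three constructions use $\psi(z)=e_z$ and no positional bias.

**Winnable games.** Fix a winning strategy for $(R,H)$. For a possible transcript $\tau$ of $r-1$ rounds, let $u^\tau$ list the basis vectors of its answers. Distinct lists are at distance $\sqrt2$. Let $\operatorname{rk}_{\tau,h}(z)\in[2N]$ be the rank of $z$ in the $h$-th ranking played next, with the top ranked highest.

Let $\chi$ equal $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and be linear in between. Set

$$
\alpha_{r,h}(u,z)=\log(10n)\max_\tau\ \chi(\|u-u^\tau\|)\operatorname{rk}_{\tau,h}(z).
$$

This is $4N\log(10n)$-Lipschitz in $u$.

Suppose $u_{r-1}$ is within $\frac15$ of $u^\tau$, where $\tau$ is the transcript of $S(p)$. Then the logits equal $\log(10n)\operatorname{rk}_{\tau,h}(z)$. Examples other than the top one receive total attention at most $\frac1{10}$, so $o_{r,h}$ is within $\frac15$ of the basis vector of the correct answer.

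By induction, $v(p)$ is within $\frac15$ of the list for the full transcript. Conflicting prompts are therefore at distance at least $\sqrt2-\frac25>1$. By Lemma C.1, the gain is $O(\log n)$.

If $(1,RH)$ is winnable, give each of the $RH$ heads one fixed ranking and omit $\chi$. The logits no longer depend on the state, so the gain is at most $2$.

**Arbitrary families.** Use one head per layer. The coordinate $o_r(z)$ of its output is the total attention on copies of $z$. Put $\delta=n^{-1/R}/(2N)$ and

$$
\alpha_r(u,z)=-\sum_{s<r}\log\big(|o_s(z)|+\delta\big).
$$

This is $(R/\delta)$-Lipschitz. For $z\in S(p)$ we have $o_1(z)\ge1/n$. The vector $o_{r+1}$ is obtained by normalizing the numbers $o_r(z)/(o_r(z)+\delta)$, whose sum is at most $N$. Hence

$$
o_{r+1}(z)\ge\frac1{2N}\min\Big\{1,\frac{o_r(z)}\delta\Big\}
=\min\Big\{\frac1{2N},\,n^{1/R}o_r(z)\Big\}.
$$

It follows that $o_R(z)\ge\min\{1/(2N),n^{-1/R}\}\ge\delta$ on $S(p)$, while $o_R(z)=0$ elsewhere. Prompts with different supports are thus at distance at least $\delta$. The gain is at most $4NR\,n^{1/R}$.

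### C.2 Lower bounds in Theorem 3.1

The idea is to fill most of the prompt with the examples that the first layer prefers. This nearly fixes its output, and with it the preferences of the second layer. We then repeat inside the remaining positions. Each layer costs a factor $O(L)$ in length.

We treat two cases together:

- **Case V:** $\beta<\infty$, and Values may be contextualized. A set of positions is *admissible* if it is a final segment of $[n]$.
- **Case P:** $\beta=\infty$, and Values are uncontextualized. Every set of positions is admissible.

In both cases, changing the examples in an admissible set does not change the Values outside it.

**Lemma C.2 (Masking).** *For each $G\ge1$ there is an integer $C=C(G,N,\beta)$ with the following property. Let $\gamma_1,\dots,\gamma_G:\mathcal Z\times[n]\to\mathbb R$ have positional bias at most $\beta$. Let $J$ be admissible, and let $k$ be an integer with $1\le k\le|J|/C$.*

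*Then there are rankings $\prec_1,\dots,\prec_G$ such that, for any examples $t_1,\dots,t_G$, one can choose an admissible $J'\subset J$ of size $k$ and fill $J\setminus J'$ with examples $z_i\in\{t_1,\dots,t_G\}$ so that*

$$
e^{\gamma_h(z,j)}\le\frac C{|J|}\sum_{i\in J\setminus J'}e^{\gamma_h(z_i,i)}
\qquad\text{for all }h,\ j\in J',\ z\preceq_h t_h. \tag{1}
$$

*Proof.* Ties are broken by a fixed order.

In Case V, take $C=\lceil4Ge^{2\beta}\rceil$ and rank by $\gamma_h(\cdot,1)$. Let $J'$ be the last $k$ positions. Fill the rest so that each $t_h$ appears at least $q=\lfloor|J|/(2G)\rfloor\ge|J|/(4G)$ times. If $z\preceq_ht_h$, then $\gamma_h(z,j)\le\gamma_h(t_h,i)+2\beta$ for all $i,j$. Summing exponentials over $q$ copies of $t_h$ gives (1).

In Case P, let $\Pi=((2N)!)^G$ and $C=4G\Pi$. Each position $i$ induces a tuple of rankings through the functions $\gamma_h(\cdot,i)$. Some tuple is shared by a set $I\subseteq J$ with $|I|\ge|J|/\Pi$. We use this tuple.

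Put $q=\lfloor|J|/(2G\Pi)\rfloor\ge|J|/C$. For $h=1,\dots,G$ in turn, place $t_h$ at the $q$ unfilled positions of $I$ where $\gamma_h(t_h,\cdot)$ is largest. At least $|J|/(2\Pi)\ge k$ positions of $I$ remain. Choose $J'$ among them, and fill the rest of $J\setminus J'$ with $t_1$. If $j\in J'$, $z\preceq_ht_h$, and $i$ was chosen for $h$, then
$$\gamma_h(z,j)\le\gamma_h(t_h,j)\le\gamma_h(t_h,i).$$
Summing exponentials again gives (1). ∎

**Lemma C.3 (Stability).** *Consider a model with uncontextualized routing and gain $L\ge1$. Let $p,p'$ have the same examples and Values outside $J\subsetneq[n]$. Suppose that on both prompts, each head of each layer $s\le r$ gives $J$ total attention at most $\epsilon_s$. Then*

$$
L\,\|u_r(p)-u_r(p')\|\le4\sum_{s=1}^rL^{r-s+1}\epsilon_s.
$$

*Proof.* The derivative of softmax in a direction $b$ has $\ell_1$ norm
$$\sum_ia_i\Big|b_i-\sum_ja_jb_j\Big|\le\Big(\sum_ia_ib_i^2\Big)^{1/2}\le\|b\|_\infty.$$
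So softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Write $\Delta_s=\|u_s(p)-u_s(p')\|$. Deleting $J$ from a head of layer $s$ and renormalizing moves its output by at most $2\epsilon_s$ on each prompt. Outside $J$, the two prompts have equal Values and logits within $L\Delta_{s-1}$. The renormalized outputs therefore differ by at most $L\Delta_{s-1}$. Thus $\Delta_s\le L\Delta_{s-1}+4\epsilon_s$, and $\Delta_0=0$. ∎

Now fix an exact model with gain $L$.

**The logarithmic bound.** Suppose $(1,RH)$ is not winnable. Apply Lemma C.2 to the $RH$ functions $\alpha_{r,h}(0,\cdot,\cdot)$, with $J=[n]$ and $k=N$. This is possible once $n\ge CN$.

Some conflicting supports $S,S'$ have the same top element in each resulting ranking. Use these tops to fill $[n]\setminus J'$. Complete the prompt by listing all of $S$ in $J'$, with repetitions if needed, and do the same with $S'$. The two prompts have supports exactly $S$ and $S'$.

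Every state has norm at most $1$, so the actual logits are within $L$ of those at state $0$. By (1), each head gives $J'$ attention at most $e^{2L}CN/n$. Exactness and Lemma C.3 give
$$2\le4RL^Re^{2L}CN/n.$$
Hence $L\ge(\frac12-o(1))\log n$.

**The polynomial bound.** Suppose $(R,H)$ is not winnable. Call a collection of supports *$j$-hard* if no $j$-round strategy with $H$ rankings per round separates all its conflicting pairs. A $0$-hard collection contains a conflicting pair. If a $j$-hard collection with $j\ge1$ is partitioned by the answers to $H$ rankings, some part is $(j-1)$-hard. Otherwise, strategies for the parts would combine into one for the whole.

Take $C$ from Lemma C.2 with $G=H$, and set
$$A=e^2C,\qquad M=\lceil(4A+1)L\rceil,\qquad n_r=\lfloor n/M^r\rfloor.$$
Assume for contradiction that $n\ge NM^R$. Then $N\le n_r\le n_{r-1}/M$ for $1\le r\le R$.

For $r=0,\dots,R$, we construct decreasing admissible sets $J_r$ of size $n_r$, decreasing collections $\mathcal C_r$ of supports, and a filling of $[n]\setminus J_r$ that extends the previous filling. Every example placed so far will belong to every member of $\mathcal C_r$.

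Let $P_r$ be the set of prompts that extend this filling and whose support is contained in some member of $\mathcal C_r$. These sets also decrease. We maintain two properties:

- **(a)** $\mathcal C_r$ is $(R-r)$-hard. In particular, $P_r$ is nonempty.
- **(b)** If $r\ge1$, then on every prompt in $P_r$, each head of layer $r$ gives each position of $J_r$ attention at most $A/n_{r-1}$.

Suppose these hold through stage $r$. On $P_r$, a head of layer $s\le r$ gives $J_r$ total attention at most $An_r/n_{s-1}\le AM^{-(r-s+1)}$. Lemma C.3 yields

$$
L\,\|u_r(p)-u_r(p')\|\le4A\sum_{j\ge1}(4A+1)^{-j}=1
\qquad(p,p'\in P_r). \tag{2}
$$

For $r=0$, (2) is trivial.

Start with $J_0=[n]$ and the collection $\mathcal C_0$ of all supports. Given stage $r-1$, choose $p^*\in P_{r-1}$. Apply Lemma C.2 with
$$\gamma_h=\alpha_{r,h}(u_{r-1}(p^*),\cdot,\cdot),\qquad J=J_{r-1},\qquad k=n_r,$$
which is allowed because $M\ge C$. Partition $\mathcal C_{r-1}$ by the answers to the resulting rankings. Let $\mathcal C_r$ be an $(R-r)$-hard part, with answers $t_1,\dots,t_H$. The lemma supplies $J_r$ and the next part of the filling.

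Every example $z$ of a prompt in $P_r$ satisfies $z\preceq_ht_h$ for all $h$. By (2) at stage $r-1$, the layer-$r$ logits on that prompt are within $1$ of $\gamma_h$. So (1) gives (b), and the construction continues.

Finally, $\mathcal C_R$ contains conflicting supports $S,S'$. Since $n_R\ge N$, there are prompts in $P_R$ with exactly these supports. By (2), their readouts differ by at most $1$ on every query, which contradicts exactness. Therefore $n<NM^R$, and
$$L\ge\frac{(n/N)^{1/R}}{4A+2}.$$
Together with $1\le\Lambda_V\le\Lambda_{\rm unc}$, this proves Theorem 3.1. ∎

### C.3 Proof of Proposition 3.2

(1) Let $z$ have the largest logit among the three negative examples. Follow $n-1$ copies of $z$ by either of the other two. The resulting prompts identify different tasks, so they conflict.

On both prompts, the last position has attention at most $1/n$. Both FVs therefore lie within $1/n$ of $(1-\frac1n)\bar\psi$, where $\bar\psi$ is the common average of the first $n-1$ Values. Thus $2\le2L/n$.

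For the upper bound, use uniform attention and $\psi(z)=e_z$. Each of two conflicting prompts contains an example absent from the other, so their FVs are at distance at least $\sqrt2/n$. Apply Lemma C.1.

(2) Fix a shattered set of more than $RH$ inputs. Process the rankings one at a time. Answer each with its highest example on that set that does not contradict an earlier answer. Let $T$ be the set of answers. Some input $x$ of the shattered set remains unlabeled. The conflicting supports $T\cup\{(x,1)\}$ and $T\cup\{(x,-1)\}$ both produce this transcript. ∎

## Appendix D. Proofs for Section 4

We use attention patterns with zero entries. These are limits of patterns with finite logits. There are finitely many $n$-shot prompts, so all distances converge and Lemma C.1 bounds the infimum gain.

**Proof of Theorem 4.1.** Let $I(p)$ be the set of informative examples. Their inputs are distinct, and each one after the first eliminates a task. Hence $|I(p)|\le b:=\min(N,|\mathcal T|)$.

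Attend uniformly to the informative positions, with $\psi(z)=e_z$. The sets $I(p)$ and $S(p)$ have the same consistent tasks. If $p,p'$ conflict, neither of $I(p),I(p')$ contains the other, so the FVs are at distance at least $\sqrt2/b$. Lemma C.1 gives the first bound.

For the second bound, attend to the last position. Let its Value be $e_g$ for a task $g$ consistent with the prompt. Conflicting prompts are then at distance $\sqrt2$. ∎

**Proof of Proposition 4.3.** Without contextualization, Theorem 3.1 gives the upper bound. For the lower bound, reverse the two prompts from the logarithmic bound. They now list their supports in the first $N$ positions, so they are $k$-settled when $n\ge2N$.

With one layer, the logits do not depend on a state, and reversal changes each by at most $\beta$. The first $N$ positions therefore receive attention at most $e^{2\beta}CN/n$. The examples and Values agree elsewhere, so Lemma C.3 gives $L=\Omega(n)$.

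With contextualized Values, use uniform attention and
$$\psi(z_1,\dots,z_i)=N^{-1/2}\sum_{z\in\{z_1,\dots,z_i\}}e_z.$$
On a $k$-settled prompt, coordinate $z$ of the FV is at least $k/(n\sqrt N)$ if $z\in S(p)$, and zero otherwise. Lemma C.1, applied to settled prompts, gives gain $O(n/k)$.

For the lower bound, we may assume $k+N\le n/C$, since otherwise $n/k=O(1)$ and $L\ge1$ suffices. Repeat the construction from the logarithmic bound with $|J'|=k+N$, listing the whole support in the first $N$ positions of $J'$. Both prompts are $k$-settled, and Lemma C.3 gives $2\le4LC(k+N)/n$. ∎

## Appendix E. Proofs for Section 5

We use Maurey's observation. Let $v$ be a convex combination of vectors in the unit ball. The average of $k$ independent draws from that combination has expected squared distance at most $1/k$ from $v$. So some multiset of $k$ of these vectors has its average within $1/\sqrt k$ of $v$.

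### E.1 Proof of Theorem 5.1

**Gain and multisets.** Given an assignment of multisets of size $\kappa$, let attention follow the multiplicities, with $\psi(z)=e_z$. Different multisets give FVs at distance at least $\sqrt2/\kappa$. Lemma C.1 gives the upper bound.

Conversely, take an exact model with gain $L$, and let $k=\lfloor L^2\rfloor+1$. For each support, choose a prompt with that support. Approximate its FV to within $1/\sqrt k<1/L$ by the average Value of a multiset of $k$ of its examples. Conflicting prompts have FVs at distance at least $2/L$, so their multisets differ. Thus $\kappa\le L^2+1$.

**Lower bound on $\kappa$.** The $2^d$ labelings of a shattered set conflict pairwise and use $2d$ examples in all. For $k\le d/5$, the number of available multisets is at most
$$\big(e(2d+k)/k\big)^k\le(11e)^{d/5}<2^d.$$

**Upper bound on $\kappa$.** Chernikov (2026, Theorem 1.2) provides an integer $s=2^{O(d)}$ with the following property. Every support $S$ can be encoded by a subset $T\subseteq S$ with $|T|\le s$ and a string of $s$ bits, from which a fixed map recovers a task in $\mathcal T$ consistent with $S$.

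We convert this code to a multiset of size $4s+5$. If $|S|\le s$, take any such multiset whose set of elements is $S$. Otherwise, choose $T\subseteq W\subset S$ with $|W|=s$, and list $W$ in a fixed order of $\mathcal Z$. Give its $j$-th element $z$ the multiplicity
$$1+\mathbf 1[z\in T]+2\,\mathrm{bit}_j\le4.$$
Complete the multiset with at least five copies of one element of $S\setminus W$.

The number of distinct elements distinguishes the two cases. In either case, the multiset identifies a task consistent with $S$. Conflicting supports therefore receive different multisets. ∎

### E.2 Proof of Theorem 5.2

**VC dimension.** Any three distinct inputs can be named so that $\ell(x_1,x_2)\ge\ell(x_1,x_3)=\ell(x_2,x_3)=:c$. If $g_w(x_1)\ne g_w(x_2)$, then $w$ shares a prefix longer than $c$ with $x_1$ or $x_2$. This forces $g_w(x_3)=(-1)^c$, so the triple is not shattered.

**Part 1.** By Theorem 3.1, it suffices to show that $(D,1)$ is winnable and that $(D-1,G)$ is not winnable when $m>2G$. We use the latter with $G=RH$.

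To win $(D,1)$, fix a task $g_{w^*}$ consistent with the hidden support. The player maintains a prefix $w$ of $w^*$, initially empty. It ranks first the examples $(x,y)$ where $x$ extends $w$ and $y\ne(-1)^{|w|}$.

If such an example is returned, then $\ell(x,w^*)>|w|$, and the player appends the next letter of $x$ to $w$. Otherwise $g_w$ is consistent with the support, because $g_w=g_{w^*}$ on inputs not extending $w$. After at most $D$ rounds, the transcript identifies a consistent task, so the player wins.

Now fix a strategy for $(D-1,G)$. After round $r$, the adversary holds a word $w$ of length $r$, a set $B\subset[m]$ with $|B|\le G$, and a set $T$ of examples. Let $U$ be the set of inputs that extend $wb$ for some $b\notin B$. The invariant is:

- $T$ is consistent with $g_x$ for every $x\in U$.
- Each answer so far lies in $T$ and is the top of $T\cup(U\times\{-1,1\})$ in its ranking.

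Initially $w$, $B$ and $T$ are empty. In round $r+1\le D-1$, put $\sigma=(-1)^r$ and proceed as follows.

1. For each new ranking $h$, let $(x_h,\sigma)$ be the top of $U\times\{\sigma\}$.
2. Choose $b\notin B$ such that no $x_h$ extends $w'=wb$. This is possible because $m>2G$.
3. Let $(x_h',-\sigma)$ be the top example with label $-\sigma$ whose input extends $w'$.
4. Let $B'$ consist of the $(r+2)$-th letters of the $x'_h$. Add all these examples to $T$, and answer each new ranking with the top of $T$.

Let $U'$ be the region defined by $w'$ and $B'$. For $x\in U'$ we have $\ell(x_h,x)=r$ and $\ell(x'_h,x)=r+1$, so consistency is preserved. In each new ranking, every example on $U'$ lies below an added example. Earlier answers remain valid because $U'$ and all added inputs lie in $U$.

After $D-1$ rounds, $U$ contains two inputs $x,x'$ that differ only in the last letter. Since $g_x(x)\ne g_{x'}(x)$, both $T\cup\{(x,1)\}$ and $T\cup\{(x,-1)\}$ are supports. They conflict and have the same transcript.

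**Part 2.** Take an exact model with gain $L$. For $\pi\in\{2,\dots,m\}^m$, fill the first $n-1$ positions with the $m$ examples $((j,\pi_j),1)$, each used at least once. Append $z^{(j)}=((j,1),-1)$ for some $j\in[m]$. The only consistent task is then $g_{(j,\pi_j)}$.

Keys see only prefixes, so the FV has the form
$$(1-a_{\pi,j})\,v_\pi+a_{\pi,j}\,\psi(z^{(j)}),$$
where $v_\pi$ is a convex combination of the earlier Values and does not depend on $j$.

Let $k=\lfloor4L^2\rfloor+1$. Group the $\pi$ by a multiset of $k$ examples whose average Value is within $1/\sqrt k$ of $v_\pi$. There are at most $m^{2k}$ groups, and $\|v_\pi-v_{\pi'}\|<1/L$ within each group. If also $\pi_j\ne\pi'_j$, exactness requires
$$2/L\le\|v_\pi-v_{\pi'}\|+2|a_{\pi,j}-a_{\pi',j}|,$$
so $|a_{\pi,j}-a_{\pi',j}|>1/(2L)$. Each coordinate of $\pi$ therefore takes at most $2L+1$ values within a group. Hence
$$(m/2)^m\le(m-1)^m\le m^{2k}(2L+1)^m.$$

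If $2L+1<\sqrt m/2$, then $k<m/4$, and the right side is less than $(m/2)^m$. So $3L\ge2L+1\ge\sqrt m/2$.

**Part 3.** We show that $\kappa\le3$. Let $w$ be a shortest word such that $g_w$ is consistent with $S$. Some $z=(x,y)\in S$ has $x$ extending $w$, since otherwise the last letter of $w$ could be deleted.

If some input of $S$ does not extend $w$, choose such an example $z'=(x',y')$ with $c=\ell(x,x')$ largest, and assign $\{z,z,z'\}$. Otherwise set $c=-1$ and assign $\{z,z,z\}$.

The multiset determines $x$, $y$ and $c$. Let $w'$ be the shortest prefix of $x$ with $|w'|>c$ and $(-1)^{|w'|}=y$. The word $w$ meets both conditions, so $w'$ is a prefix of $w$. On inputs extending $w$, both $g_w$ and $g_{w'}$ equal $y$. Every other input of $S$ shares a prefix of length at most $c$ with $x$, so the two tasks agree there as well.

The multiset thus identifies a task consistent with $S$, and $\kappa\le3$. Theorem 5.1 gives $\Lambda_{QK}\le3\sqrt2$. ∎
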